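# Universal Shortest Paths with Random Edge Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the universal shortest path problem the edge costs of a path are sorted in non-increasing order and added with weights $\lambda_1,\lambda_2,\dots$. We ask what an optimal path costs in the complete digraph on $n$ nodes with independent edge costs, uniform on $[0,n]$. For all non-negative weights with $\lambda_1>0$ and divergent partial sums $\Lambda_j$, the optimal value is asymptotic to the positive root of $\sum_l z^l/(\Lambda_1\cdots\Lambda_l)=n$. For the same weights we find the asymptotic values for the worst sink and the worst pair of nodes. This carries Janson's "one, two and three times $\log n$" theorem over to non-additive objectives. For fixed non-negative weights with $\lambda_1>0$ which are summable or satisfy $j\lambda_j/\Lambda_j\to\alpha\in(0,\infty)$, we also obtain the limit distribution. Its form changes at $\alpha=1$, the index of the sum objective. For the balanced and minimum deviation objectives, over paths with at least two edges, the limit distributions have closed forms.

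**Keywords:** Shortest path problem, universal objective function, random edge costs, first passage percolation, limit distribution.

## 1 Introduction

Let $G=(V,E)$ be a digraph with edge costs $c(e)$, and let $\mathcal P_{st}$ be the set of its elementary $(s,t)$-paths. For a path $P$ with $l(P)$ edges, write $c(P)$ for its cost vector and $c_{(i)}(P)$ for its $i^{th}$-largest cost. The *universal shortest path problem (Univ-SPP)* of Turner and Hamacher [15] is

$$d(s,t)=\min_{P\in\mathcal P_{st}}f(P),\qquad f(P)=\sum_{i=1}^{l(P)}\lambda_i\,c_{(i)}(P).\tag{1}$$

It includes the sum, bottleneck, $k$-sum and algebraic sum objectives. If the weights may depend on $l(P)$, it also includes the balanced and minimum deviation objectives. The problem is NP-hard in general, and Turner [14] gives polynomial algorithms for many special weights.

We ask how the weights determine the optimal value of a typical instance. Throughout, $G$ is the complete digraph on $n$ nodes and the costs are independent and uniform on $[0,n]$. For costs on $[0,1]$, divide all values by $n$.

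Let the weights be non-negative with $\lambda_1>0$, and put $\Lambda_j=\lambda_1+\dots+\lambda_j$. The answer is expressed by the power series

$$\Phi(z)=\sum_{l\ge0}\varphi_l(z),\qquad \varphi_l(z)=\frac{z^l}{\Lambda_1\cdots\Lambda_l},\tag{2}$$

and the roots $z_n=\Phi^{-1}(n)$ and $z_n^*=\Phi^{-1}(n\log n)$. If $\Lambda_j\to\infty$, then $d(s,t)$, its maximum over $t$, and its maximum over all pairs are asymptotic to

$$z_n,\qquad z_n^*+\lambda_1\log n,\qquad z_n^*+(\lambda_1+\lambda_2)\log n,$$

respectively. No monotonicity or regularity of the weights is needed.

For fixed weights which are summable or satisfy $j\lambda_j/\Lambda_j\to\alpha\in(0,\infty)$, we also determine the fluctuations of $d(s,t)$. For $\alpha\ge1$ they have a randomly shifted Gumbel law on the scale $z_n/\log n$. For $\alpha<1$ and for summable weights they have order one and are determined by the expensive edges near $s$ and $t$.

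Section 2 recalls earlier work, and Section 3 develops the counting tools. Section 4 proves the results above and then treats objectives of balanced type. Section 5 concludes.

## 2 Random Shortest Path Problems in Literature

For the sum objective on the undirected complete graph, Janson [10] proved that the three quantities above are asymptotic to $\log n$, $2\log n$ and $3\log n$ in our scaling. He also found the limit law of $d(s,t)-\log n$.

Bhamidi and van der Hofstad [4] obtained limit laws for sums of a fixed power of the costs, in terms of a Gumbel variable and two martingale limits. Eckhoff et al. [7] let the power grow with $n$. Their model approaches the bottleneck objective, and its limit is described by percolation on the Poisson-weighted infinite tree [1]. Additive objectives with additive side constraints are studied in [3, 8].

In these models the contribution of an edge does not depend on the rest of the path. In (1) it depends on the rank of the edge, so subpaths of optimal paths need not be optimal, and the usual analysis of Dijkstra's algorithm as a branching process does not apply. The work on Univ-SPP and $k$-sum optimization known to us [11, 14, 15] concerns formulations and worst-case complexity.

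We count paths instead. The change of variables in Lemma 1 is the one behind Rényi's representation of order statistics [12]. Poisson approximation of path counts, conditional on the neighbourhoods of the end nodes, has been used for additive costs by Daly et al. [6].

## 3 Counting Paths by Volumes

Until Section 4.4 the weights are non-negative and $\lambda_1>0$. They may depend on $n$, provided that each $\lambda_i$ has a finite limit and the limit of $\lambda_1$ is positive. We call them *divergent* if these limits have an infinite sum, and *fixed* if they do not depend on $n$. For example, the $k$-sum weights with $k\to\infty$ are divergent. We write whp for "with probability tending to one". The letter $\kappa$ denotes positive constants that may change from line to line.

For $x\in\mathbb R_+^l$ let $f(x)=\sum_i\lambda_ix_{(i)}$, and let $N_x(\tau)$ be the number of coordinates exceeding $\tau$. With $\Lambda_0=0$ and $x_{(l+1)}=0$,

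$$f(x)=\int_0^\infty\Lambda_{N_x(\tau)}\,d\tau=\sum_{j=1}^lu_j,\qquad u_j=\Lambda_j\,(x_{(j)}-x_{(j+1)}).\tag{3}$$

Thus lowering or deleting coordinates does not increase $f$. We write $(y,x)$ for the concatenation of two vectors.

**Lemma 1.**

*(a) The set $\{x\in\mathbb R_+^l:f(x)\le z\}$ has volume $\varphi_l(z)$. For a uniform point of this set, $(u_1,\dots,u_l)$ is uniform on the simplex $\{u\ge0:\sum_j u_j\le z\}$. This holds for all real weights with $\Lambda_1,\dots,\Lambda_l>0$.*

*(b) For $y\in\mathbb R_+^r$ and $l\ge r$, the set of $x\in\mathbb R_+^l$ with $x_i\ge y_i$ for $i\le r$ and $f(x)\le z+f(y)$ has volume at least $\varphi_l(z)/l^r$.*

*Proof.* (a) On each of the $l!$ cones given by an ordering of the coordinates, $x\mapsto u$ is a linear bijection onto $\mathbb R_+^l$ with determinant $\pm\Lambda_1\cdots\Lambda_l$. The simplex has volume $z^l/l!$.

(b) By symmetry let $y$ be non-increasing. Take the points in (a) whose first $r$ coordinates are the $r$ largest, in non-increasing order. They have volume at least $\varphi_l(z)/l^r$. Adding $(y,0,\dots,0)$ preserves the order and raises $f$ by exactly $f(y)$. □

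There are at most $n^{l-1}$ paths in $\mathcal P_{st}$ with $l$ edges. Hence, for $D\subseteq\mathbb R_+^l$,

$$\mathbb E\,|\{P\in\mathcal P_{st}:c(P)\in D\}|\le \operatorname{vol}(D)/n.\tag{4}$$

In particular, $\mathbb P(d(s,t)\le z)\le\Phi(z)/n$.

The function $\Phi$ increases continuously from $1$ to $\infty$ on $[0,\Lambda_\infty)$, where $\Lambda_\infty=\sum_i\lambda_i$. Let $\nu\in\{n,n\log n\}$ and $\zeta=\Phi^{-1}(\nu)$. For fixed $\theta\in(0,1)$,

$$\zeta\le n^{o(1)},\qquad \Phi(\theta\zeta)=o(\nu),\qquad \Phi(\theta\zeta)=o(n)\ \text{ if }\zeta\le(\log n)^{O(1)}.\tag{5}$$

The first claim follows from $\varphi_l(\zeta)\le\nu$ for every fixed $l$. Since $\varphi_l(\zeta)\le(\zeta/\lambda_1)^l$, the terms of $\Phi(\theta\zeta)$ with $l\le l_0$ contribute at most $n^{o(1)}$ for fixed $l_0$. In the last case this remains true for $l_0=\sqrt{\log n}$. The other terms contribute at most $\theta^{l_0}\nu$, which proves (5).

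For divergent weights $z_n\to\infty$, because $\Phi(z)$ stays bounded for each fixed $z$.

Two distinct paths *overlap simply* if their common edges are precisely the first $a$ and the last $b$ edges of both, where $a+b\ge1$.

**Lemma 2.** *Consider paths with at most $\bar l=O(\log n)$ edges. Fix a path $P$, a start node which is the first node of $P$ or is not on $P$, and an end node which is the last node of $P$ or is not on $P$. Among the paths $Q\ne P$ between these nodes that share an edge with $P$ and have $k$ edges outside $P$, at most $n^{k-1}$ overlap simply with given $a,b$, and $O(\bar l^{\,6}n^{k-2})$ do not overlap simply.*

*Proof.* The edges of $Q$ outside $P$ form $r\ge1$ maximal subpaths. Their end nodes, their lengths and their $k-r$ inner nodes determine $Q$. If $r=1$, the overlap is simple. For each $r\ge2$ there are at most $((\bar l+3)^2\bar l)^rn^{k-r}$ choices. □

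We use the inequalities of Harris and Janson in the following form.

**Lemma 3** (Riordan and Warnke [13, Theorem 1 and Remark 2]). *Let finitely many events be decreasing in independent edge costs, with probabilities $p_i$ of sum $\mu$. Let $\Delta$ be the sum of the joint probabilities over ordered pairs of distinct events that depend on a common edge. Then*

$$\prod_i(1-p_i)\le\mathbb P(\text{no event occurs})\le\min\Big\{e^{-\mu+\Delta},\ \exp\Big(-\frac{\mu^2}{2(\mu+\Delta)}\Big)\Big\}.$$

The next lemma produces cheap paths. In its proof the first and last costs of a path are rounded up. This removes the advantage of an unusually cheap end edge, which would otherwise make $\Delta$ too large.

**Lemma 4.** *Fix $\varepsilon\in(0,1)$ and an integer $K\ge1$. Let $\nu,\zeta$ be as in (5), and let $1/(\varepsilon K)\le M\le\log^2n$. Let $y$ be the empty vector or, if $\zeta\le\log^2n$, possibly a vector in $[0,\log^2n]^2$. Let $A,A'$ be disjoint sets of $K$ nodes, and let $S\supseteq A\cup A'$ have at most $\log n$ nodes. For large $n$ there is a path $P$ from $A$ to $A'$ with no inner node in $S$ and*

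$$f(y,c(P))\le(1+\varepsilon)^2\zeta+(1+\varepsilon)f(y,M,M),\tag{6}$$

*except with probability at most $e^{-\varepsilon KM/36}+e^{-\gamma_n\nu/n}$. Here $\gamma_n\to\infty$ does not depend on $A,A',S$.*

*Proof.* Let $r\in\{0,2\}$ be the length of $y$, and put $Z=(1+\varepsilon)\zeta+f(y,M,M)$. Write $\langle a\rangle$ for the least multiple of $M$ exceeding $a$. For $l\ge2$ let $U_l$ be the volume of

$$D_l=\{x\in\mathbb R_+^l: f(y,\langle x_1\rangle,x_2,\dots,x_{l-1},\langle x_l\rangle)\le Z\}.$$

Apply Lemma 1(b) in dimension $k\ge4$ to the vector $(y,M,M)$. Discard the $r$ coordinates that dominate $y$, each of which is at most $Z/\lambda_1$. Subtract $M$ from the two coordinates that dominate $M$, and use them as end coordinates. The result lies in $D_{k-r}$, so

$$U_{k-r}\ge\frac{(1+\varepsilon)^k\varphi_k(\zeta)}{k^4(Z/\lambda_1)^r}.\tag{7}$$

We claim that $U_l\ge\nu$ for some $l=O(\log n)$. Since $\sum_{k\ge0}1/(2(k+1)^2)<1$, some $k$ satisfies $\varphi_k(\zeta)\ge\nu/(2(k+1)^2)$. The bound $\varphi_k(\zeta)\le(\zeta/\lambda_1)^k$ forces $k\to\infty$. If $r=2$, it forces $k\ge\sqrt{\log n}$, and moreover $Z=O(\log^2n)$. In both cases (7) gives $U_{k-r}\ge\nu$.

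This proves the claim unless $k>k^*=\lceil2\log n/\log(1+\varepsilon)\rceil$. Both $\varphi_j(\zeta)^{1/j}$ and $(2(j+1)^2)^{1/j}$ are non-increasing in $j$. So $k>k^*$ implies $\varphi_{k^*}(\zeta)\ge1/(2(k^*+1)^2)$, and (7) gives $U_{k^*-r}\ge n^{2-o(1)}\ge\nu$.

Now let $l\ge 2$ be the *least* index with $U_l\ge\nu$. Then $l\to\infty$, because $U_j\le(Z/\lambda_1)^j$. The sets $D_j'=(1+\varepsilon)D_j$ have volumes $U_j'$ satisfying

$$U'_{l-j}\le(1+\varepsilon)^{-j}U'_l\qquad(0\le j\le l-2).$$

Fix $j$ coordinates, of which $i\le2$ are end coordinates, and consider the resulting section of $D'_l$. Deleting the fixed inner coordinates and letting the fixed end coordinates range over $[0,M)$ gives a subset of $D'_{l-j+i}$. The section therefore has volume at most

$$M^{-i}(1+\varepsilon)^{-(j-i)}U'_l.\tag{8}$$

Apply Lemma 3 to the events $c(P)\in D'_l$, where $P$ ranges over the $l$-edge paths from $A$ to $A'$ with no inner node in $S$. Each event implies (6). As $D'_l\subseteq[0,n]^l$,

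$$\mu=(1-o(1))K^2U'_l/n\ge(1-o(1))(1+\varepsilon)^l\nu/n.$$

To bound $\Delta$, condition on $c(P)$ and use Lemma 2, (8) and $\sum_{a\ge0}(1+\varepsilon)^{-a}\le2/\varepsilon$. Simple overlaps at one end, simple overlaps at both ends, and all other overlaps give the three terms in

$$\Delta\le\mu\,\frac{U'_l}{n}\Big(\frac{4K}{\varepsilon M}+\frac4{(\varepsilon M)^2}+O(l^7/n)\Big)\le\frac{9\mu^2}{\varepsilon KM}.$$

Hence $\mu^2/(2(\mu+\Delta))\ge\min\{\mu/4,\ \varepsilon KM/36\}$. □

## 4 Optimal Values of Random Shortest Path Problems

### 4.1 Univ-SPP with Non-Negative Weights

**Theorem 1.** *Let the weights be as in Section 3 and divergent, and let $s\ne t$ be given nodes. Then, in probability,*

$$\text{(a) }\ \frac{d(s,t)}{z_n}\to1,\qquad \text{(b) }\ \frac{\max_{w}d(s,w)}{z_n^*+\Lambda_1\log n}\to1,\qquad \text{(c) }\ \frac{\max_{v,w}d(v,w)}{z_n^*+\Lambda_2\log n}\to1.$$

*Proof.* Fix $\varepsilon\in(0,1)$. The lower bound in (a) follows from (4) and (5). For the upper bound use Lemma 4 with $\nu=n$, $K=1$, empty $y$ and $M=\min\{\sqrt{z_n},\log n\}$.

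For (b) and (c) we may pass to subsequences and distinguish two cases.

*Case 1: $z_n^*>\log^2n$.* Both denominators are asymptotic to $z_n^*$. Lemma 4 with $\nu=n\log n$, $K=1$, empty $y$ and $M=\log^{3/2}n$ has failure probability $o(n^{-2})$. This gives both upper bounds.

For the lower bounds put $z=(1-\varepsilon)z_n^*$, and fix a set $T$ of $\lfloor n^{1/3}\rfloor$ nodes other than $s$. The expected number of paths from $s$ to $T$ with value at most $z$ and an inner node in $T$ is at most

$$|T|^2n^{-2}\sum_ll\varphi_l(z)=O(|T|^2\log n/n)=o(1).$$

Condition on the edges with both ends outside $T$. For $v\notin T$ and $w\in T$, let $p_v$ be the conditional probability that some path from $s$ with value at most $z$ and no inner node in $T$ ends with the edge $(v,w)$. These events are conditionally independent, and $p_v$ does not depend on $w$.

We have $p_v\le z/(\lambda_1n)=o(1)$ and $\mathbb E\sum_vp_v\le\Phi(z)/n=o(\log n)$. So whp $\prod_v(1-p_v)\ge n^{-1/4}$, and whp some $w\in T$ has $d(s,w)>z$.

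*Case 2: $z_n^*\le\log^2n$.* Let $i=1$ for (b) and $i=2$ for (c).

For the upper bounds put $L=(1+\varepsilon)\log n$, $M=\varepsilon\log n$ and $K=\lceil108/\varepsilon^2\rceil$. A node has at most $2K$ outgoing edges of cost at most $L$ with probability $n^{-1-\varepsilon+o(1)}$, and likewise for incoming edges. So whp every node has more than $2K$ of each kind. Whp the given node $s$ also has more than $2K$ outgoing edges of cost at most $M$.

For a pair $v,w$, condition on the edges incident with $v$ or $w$. Use the cheap edges to choose disjoint $K$-sets of out-neighbours of $v$ and in-neighbours of $w$, avoiding $v$ and $w$. Apply Lemma 4 with $\nu=n\log n$ and $v,w\in S$, taking $y=(M,L)$ for (b) and $y=(L,L)$ for (c). Except with probability $2n^{-3}$,

$$d(v,w)\le(1+\varepsilon)^2z_n^*+(1+\varepsilon)(\Lambda_iL+\Lambda_4M).$$

A union bound gives the upper bounds.

For the lower bounds put $L=(1-\varepsilon)\log n$ and $z=(1-\varepsilon)(z_n^*+\Lambda_iL)$. A vector $x\in\mathbb R_+^l$ with $f(x)\le z$ and $x_{(i)}>L$ satisfies

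$$f(x)-(1-\varepsilon)\Lambda_ix_{(i)}\le(1-\varepsilon)z_n^*.$$

The left side is again a universal objective. Its $j^{th}$ partial sum of weights is at least $\varepsilon\Lambda_j$. By divergence it is at least $\Lambda_j/(1+\varepsilon)$ for all $j$ above a constant $j_0$. By Lemma 1(a) and (5), the total volume of these vectors over all $l$ is at most

$$\varepsilon^{-j_0}\,\Phi((1-\varepsilon^2)z_n^*)=o(n).\tag{9}$$

Call a node *in-remote* if all its incoming edges cost more than $L$, and define *out-remote* likewise. Each property has probability $p=n^{\varepsilon-1+o(1)}$. Both counts are binomial, so whp each is $(1+o(1))np$.

A path to an in-remote node has $c_{(1)}>L$. If it has at least two edges and starts at an out-remote node, it has $c_{(2)}>L$. The conditions that remoteness imposes on edges outside the path are independent of the path and have probability $(1+o(1))p^i$. A one-edge path has value at most $z$ with probability $o(1)$.

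By (4) and (9), the expected number of in-remote $w$ with $d(s,w)\le z$ is therefore $o(np)$ when $i=1$. When $i=2$, the expected number of pairs of an out-remote $v$ and an in-remote $w$ with $d(v,w)\le z$ is $o(n^2p^2)$. So whp some such node, or pair, has value above $z$. □

For polynomially bounded weights $z_n^*\sim z_n$. This follows from (5) and $z_n^*\le e\Lambda_{\lceil2\log n\rceil}$. The table lists some cases of Theorem 1, with $k'=\min\{k,\log n\}$.

| Objective | $d(s,t)$ | Worst sink | Worst pair |
|---|---|---|---|
| sum | $\log n$ | $2\log n$ | $3\log n$ |
| algebraic sum, $\lambda=(2,1,1,\dots)$ | $\log n$ | $3\log n$ | $4\log n$ |
| $k$-sum, $k\to\infty$ | $k'$ | $k'+\log n$ | $k'+2\log n$ |
| $\lambda_i=1/i$ | $\log\log n$ | $\log n$ | $\frac32\log n$ |

In the first two rows $\Phi(z)$ equals $e^z$ and $(e^z-1)/z$. In the third, $z_n<k$ and $e^z\le\Phi(z)\le e^z/(1-z/k)$ for $z<k$. In the last, $\log\log\Phi(z)\sim z$.

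### 4.2 Univ-SPP with Regularly Varying Weights

We say that fixed weights have *index* $\alpha\in(0,\infty)$ if $j\lambda_j/\Lambda_j\to\alpha$. Then $\log(\Lambda_j/\Lambda_{j-1})\sim\alpha/j$. Put $\ell=\ell(z)=\max\{j:\Lambda_j\le z\}$. As $z\to\infty$, locally uniformly in $\rho>0$,

$$\Lambda_{\lfloor\rho\ell\rfloor}\sim\rho^\alpha z,\qquad\lambda_{\lfloor\rho\ell\rfloor}\sim\alpha\rho^{\alpha-1}z/\ell.\tag{10}$$

Let $\omega=1/(1-\alpha)$ if $\alpha<1$, and $\omega=\infty$ otherwise. For $0\le\tau<\omega$ define

$$H(\tau)=(1+(\alpha-1)\tau)^{-1/(\alpha-1)},\qquad g=-H'=H^\alpha,$$

with $H(\tau)=e^{-\tau}$ if $\alpha=1$. Both functions are zero for $\tau\ge\omega$. Then $\int g=1$ and $\int g^2=1/(1+\alpha)$.

We first describe a typical cost vector of value at most $z$. Let $X$ be a random vector whose length $|X|$ equals $l$ with probability $\varphi_l(z)/\Phi(z)$, and which is uniform on $\{f\le z\}$ given its length. Put

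$$h(y)=\mathbb P(f(y,X)\le z)=\frac1{\Phi(z)}\sum_{l\ge0}\operatorname{vol}\{x\in\mathbb R_+^l:f(y,x)\le z\}.$$

On $\mathbb R_+^j$, this is the density of $(X_1,\dots,X_j)$ restricted to the event $|X|\ge j$.

**Lemma 5.** *For weights of index $\alpha$, the following hold as $z\to\infty$.*

*(a) For each $\delta>0$ there is $\kappa>0$ with $\mathbb P(|X|=l)\le e^{-\kappa|l-\ell|}$ whenever $|l-\ell|\ge\delta\ell$. Moreover, $\log\Phi(z)\sim\alpha\ell$, and $\Phi(z+\sigma z/\ell)/\Phi(z)\to e^\sigma$ for fixed $\sigma\in\mathbb R$.*

*(b) In probability, $N_X/\ell\to H$ uniformly. If $\alpha<1$, also $X_{(1)}\to\omega$.*

*(c) For fixed $j$, $h(y)\to\prod_ig(y_i)$ locally uniformly on $\mathbb R_+^j$.*

*(d) $\int_{\mathbb R_+^j}h^2=O(e^{-\kappa j})$ uniformly for $j\le2\ell$.*

*Proof.* (a) We have $\varphi_l(z)/\varphi_{l-1}(z)=z/\Lambda_l$, so $\varphi_\ell(z)$ is the largest term. By (10) this ratio is bounded away from one for $|l-\ell|\ge\delta\ell/2$. This gives the tail bound and $\Phi(z)=O(\ell)\varphi_\ell(z)$. Further,

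$$\log\varphi_\ell(z)=\ell\log\frac z{\Lambda_\ell}+\sum_{j=2}^\ell(j-1)\log\frac{\Lambda_j}{\Lambda_{j-1}}\sim\alpha\ell.$$

The last ratio in (a) equals $\mathbb E(1+\sigma/\ell)^{|X|}$, which tends to $e^\sigma$ by the tail bound.

(b) Let $\eta_0,\eta_1,\dots$ be independent standard exponential variables. By Lemma 1(a), given $|X|=l$ we may write

$$X_{(j)}=\frac z{\eta_0+\dots+\eta_l}\sum_{i=j}^l\frac{\eta_i}{\Lambda_i}.\tag{11}$$

For $0<\rho<1$, part (a), (10) and Chebyshev's inequality give

$$X_{(\lfloor\rho\ell\rfloor)}\to\int_\rho^1q^{-\alpha}\,dq=H^{-1}(\rho).$$

The first claim follows by monotonicity. If $\alpha<1$, Karamata's theorem [5] gives

$$\sum_{i\le l}1/\Lambda_i\sim\omega l/\Lambda_l.\tag{12}$$

So for $l\sim\ell$ the conditional mean of $X_{(1)}$ tends to $\omega$. The first claim shows that $X_{(1)}\ge\omega-o(1)$ in probability, and hence $X_{(1)}\to\omega$.

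(c) By (a), the slack $\ell(z-f(X))/z$ converges to a standard exponential variable. If all $y_i<\omega$, then (3), (10) and (b) give

$$\frac\ell z\big(f(y,X)-f(X)\big)\to\sum_i\int_0^{y_i}\alpha H^{\alpha-1}=-\sum_i\log g(y_i)$$

in probability. This proves the claim at such $y$. The rest follows because $h$ is monotone and the limit is continuous.

(d) Call $X$ *typical* if $3\ell/4\le|X|\le2\ell$ and $N_X(1/10)\ge\ell/4$. For these lengths, (11) and $\Lambda_i\le z$ for $i\le\ell$ give

$$X_{(\lceil\ell/4\rceil)}\ge\sum_{\ell/4\le i\le3\ell/4}\eta_i\Big/\sum_{i\le2\ell}\eta_i.$$

By (a) and Chernoff's bound, $X$ is typical except with probability $e^{-\kappa\ell}$.

Let $y\in\mathbb R_+^j$ have $N_y(1/10)\ge j/16$. For typical $X$, integrating (3) over $\tau\le1/10$ and using (10) gives $f(y,X)-f(X)\ge\kappa'jz/\ell$ for a constant $\kappa'\in(0,1/2)$. Therefore

$$h(y)\le e^{-\kappa\ell}+(1-\kappa'j/\ell)^{3\ell/4}=O(e^{-\kappa j}).$$

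At least one eighth of the coordinates of a typical $X$ exceed $1/10$, and they are in uniformly random order. By Hoeffding's bound for sampling without replacement [9], the first $j$ coordinates form such a $y$ except with probability $e^{-\kappa j}$. Now use $\int h^2=\mathbb E[h(X_1,\dots,X_j);\,|X|\ge j]$. □

Let $\mathcal T,\mathcal T'$ be independent Poisson-weighted infinite trees. The costs of the edges from each node to its children form an independent Poisson process of rate one on $\mathbb R_+$. Write $y_w$ for the cost vector from the root to a node $w$, and put

$$W_R=\sum_{w\in\mathcal T\text{ of depth }R}\ \prod_ig((y_w)_i).$$

This is a martingale of mean one with $\mathbb EW_{R+1}^2=1+\mathbb EW_R^2/(1+\alpha)$. It therefore converges in $L^2$ to a variable $W$ of mean one. Let $W'$ be the corresponding limit for $\mathcal T'$.

The *$(R,B)$-exploration* of $G$ runs for $R$ generations, forwards from $s$ and backwards from $t$. It reveals the edges leaving, respectively entering, the current generation and follows those of cost at most $B$. For fixed $R$ and $B$, the offspring numbers are asymptotically Poisson and collisions have probability $o(1)$. So the result converges in total variation to the first $R$ generations of $\mathcal T$ and $\mathcal T'$, pruned at cost $B$.

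**Theorem 2.** *For fixed weights of index $\alpha\in(0,\infty)$ we have $z_n\sim\Lambda_{\lceil(\log n)/\alpha\rceil}$, and for every $\sigma\in\mathbb R$,*

$$\mathbb P\Big(d(s,t)>z_n\Big(1+\frac{\alpha\sigma}{\log n}\Big)\Big)\to\mathbb E\exp(-e^\sigma WW').$$

*Proof.* Lemma 5(a) gives $\ell(z_n)\sim(\log n)/\alpha$ and hence the first claim. For $z=z_n(1+\alpha\sigma/\log n)$ it also gives $\Phi(z)/n\to e^\sigma$. Call an $(s,t)$-path *good* if its value is at most $z$.

Run the $(R,B)$-exploration. Whp it yields two disjoint trees whose node set $S$ has size at most $\log n$, and we work on this event. A *candidate* is an $(s,t)$-path with more than $2R$ and at most $2\ell$ edges whose first and last $R$ edges lie in the respective trees, and which has no other node in $S$.

A good path that is not a candidate is of one of three kinds.

- Its length is outside the permitted range. By (4) and Lemma 5(a), the expected number is $o(1)$.
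- One of its first or last $R$ edges costs more than $B$. By (4) and Lemma 5(c), the expected number is at most $2Re^\sigma H(B)+o(1)$.
- It has permitted length and another node in $S$. Then two of its nodes are joined by a path that is otherwise disjoint from it and has at most $R$ edges, each of cost at most $B$. The expected number of such configurations is $O(\ell^2/n)$.

Condition on the exploration, and apply Lemma 3 to the events that the candidates are good. Each has probability at most $z/(\lambda_1n)=o(1)$. Summing over the nodes $w,w'$ of depth $R$ in the two trees,

$$\mu=e^\sigma\sum_{w,w'}\big(h(y_w,y_{w'})+o(1)\big).$$

By Lemma 5(c), $\mu$ converges in distribution to $e^\sigma W_{R,B}W'_{R,B}$, where $W_{R,B}$ is the sum $W_R$ restricted to the pruned tree.

Next we bound $\mathbb E\Delta$. Consider simply overlapping good pairs with given $a,b$, and put $j=a+b$. The shared nodes can be chosen in at most $n^j$ ways, and the shared costs $y$ have density $n^{-j}$. Given $y$, each of the two middle parts contributes a factor at most $\Phi(z)h(y)/n$. So the expected number of these pairs is at most

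$$(\Phi(z)/n)^2\int_{\mathbb R_+^j}h^2=O(e^{-\kappa j}).\tag{13}$$

Given $c(P)$, a path with $k$ edges outside $P$ is good with probability at most $\varphi_k(z)n^{-k}$. By Lemma 2, the other overlapping pairs contribute $O(\ell^6\Phi(z)^2/n^3)=o(1)$.

If two candidates overlap simply and share an unrevealed edge, then $j>R$. Thus $\mathbb E\Delta\le O(e^{-\kappa R})+o(1)$, with constants independent of $B$. Lemma 3 and $\min\{1,e^{-\mu+\Delta}\}\le e^{-\mu}+\Delta$ now give

$$\limsup_{n\to\infty}\big|\mathbb P(d(s,t)>z)-\mathbb E\exp(-e^\sigma W_{R,B}W'_{R,B})\big|\le2Re^\sigma H(B)+O(e^{-\kappa R}).$$

Let $B\to\infty$ and then $R\to\infty$. □

If $\alpha\ge1$, then $g>0$. Each of the infinitely many children of the root then contributes a positive multiple of an independent copy of $W$, so $W>0$ almost surely. Theorem 2 then says that, in distribution,

$$\frac{\log n}\alpha\Big(\frac{d(s,t)}{z_n}-1\Big)\to\log\eta-\log W-\log W',$$

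where $\eta$ is an independent standard exponential variable.

For $\alpha=1$, $W$ is itself standard exponential (see [4, Section 1.3]), and the limit is Janson's. For example, the algebraic sum objective has the same fluctuations as the sum objective, but around $\log n+\log\log n$.

**Corollary 1.** *For fixed weights of index $\alpha\in(0,\infty)$, whp every optimal $(s,t)$-path has $(1+o(1))(\log n)/\alpha$ edges. If the edges leaving each node are given in order of cost, an optimal path can be found whp in $O(n^{1+\delta})$ arithmetic operations, for any fixed $\delta>0$.*

*Proof.* Let $z=(1+\varepsilon)\Lambda_{\lceil(\log n)/\alpha\rceil}$. Whp $d(s,t)\le z$ by Theorem 1, and $\Phi(z)=n^{1+O(\varepsilon)}$ by Lemma 5(a). The expected number of $(s,t)$-paths with value at most $z$ and length outside $(1\pm\delta)\ell(z)$ is at most $n^{O(\varepsilon)}e^{-\kappa\ell}$. Here $\kappa$ does not depend on $\varepsilon$, so the bound tends to zero for small $\varepsilon$.

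Enumerate the elementary paths from $s$ with value at most $z$ by depth-first search, leaving an edge list as soon as an extension exceeds $z$. The expected work is $O(\sum_l(l+1)^2\varphi_l(z))=n^{1+O(\varepsilon)}$. □

### 4.3 Bottleneck, $k$-Sum and Other Decaying Weights

For $\alpha<1$ the root of $\mathcal T$ may have no edge of cost below $\omega$, so $W=0$ with positive probability. The limit in Theorem 2 then loses mass to $+\infty$, and the full limit law appears on a larger scale.

We treat summable weights at the same time, and put $\omega=1$ for them. In this case $z_n\to\Lambda_\infty$. With positive parts taken coordinatewise, define

$$\xi_R=\min_{w,w'}f\big(((y_w,y_{w'})-\omega)^+\big),\qquad\xi=\lim_{R\to\infty}\xi_R,$$

where $w\in\mathcal T$ and $w'\in\mathcal T'$ have depth $R$. The minimum exists because $\lambda_1>0$, and it is non-decreasing in $R$.

For any $B>1$, almost surely each root has a child from which an infinite path with costs at most $B$ starts. Taking $B=\omega$, or $B=2$ for summable weights, shows that $\xi$ is finite. It is not constant, since the cheapest edge at a root has unbounded support.

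**Theorem 3.** *For fixed weights which are summable or have index $\alpha\in(0,1)$, $d(s,t)-z_n$ converges in distribution to $\xi$.*

*Proof.* Fix $\sigma\ge0$ and $\delta>0$. We first prove two claims. The symbol $\wedge$ denotes the coordinatewise minimum.

*Claim 1. Whp every $(s,t)$-path with $f(P)\le z_n+\sigma$ satisfies $f(c(P)\wedge(\omega+\delta))\ge z_n-\delta$.*

For summable weights choose $J$ and $\varepsilon\in(0,1)$ with $(1-\varepsilon)\Lambda_J\ge\Lambda_\infty-\delta$. A violating path has costs at most $C=(\Lambda_\infty+\sigma)/\lambda_1$, and fewer than $J$ of them exceed $1-\varepsilon$. By (4), the expected number of such paths is at most

$$n^{-1}\sum_l\sum_{i<J}\binom liC^i(1-\varepsilon)^{l-i}=O(1/n).$$

For $\alpha<1$ put $z=z_n+\sigma$, $\ell=\ell(z_n)$ and $\beta=\ell/z_n=\ell^{1-\alpha+o(1)}$. Let $\varepsilon$ be small in terms of $\delta$ and $\omega$. Since $\Phi(z)=n^{1+o(1)}$, (4) and Lemma 5(a) allow us to disregard lengths $l$ with $|l-\ell|>\varepsilon\ell$. For the remaining lengths, $\varphi_l(z)\le e^{2\sigma\beta}\varphi_l(z_n)$.

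The denominator in (11) exceeds $(1-2\varepsilon)\ell$ except with probability $e^{-\kappa\ell}$. Fix $q>4\sigma/\delta$. For a large constant $J$, (12) gives

$$\mathbb E\exp\Big(q\sum_{i=J}^l\frac{\eta_i}{\Lambda_i}\Big)=\prod_{i=J}^l\Big(1-\frac q{\Lambda_i}\Big)^{-1}\le e^{(1+3\varepsilon)q\omega\beta}.$$

By Markov's inequality, the fraction of $\{f\le z\}$ with $x_{(J)}>\omega+\delta$ is at most $e^{-\kappa\ell}+e^{-q\delta\beta/2}=o(e^{-2\sigma\beta})$. These vectors therefore have total volume $o(n)$.

All other vectors satisfy $f(x\wedge(\omega+\delta))\ge\sum_{i\ge J}u_i$. In the coordinates of Lemma 1, those with $\sum_{i\ge J}u_i\le z_n-\delta$ have volume at most

$$\Big(\frac{lz}{z_n-\delta}\Big)^{J-1}\varphi_l(z_n-\delta)\le(2l)^Je^{-\delta\beta/2}\varphi_l(z_n).$$

The sum over the remaining lengths is again $o(n)$, and (4) proves the claim.

*Claim 2. Let $A,A',S$ be as in Lemma 4, and let $y$ be any non-negative vector of bounded length. There is a path from $A$ to $A'$ with no inner node in $S$ and*

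$$f(y,c(P))\le z_n+f((y-\omega)^+)+\delta,$$

*except with probability $e^{-\kappa K}+o(1)$. Here $K$ is a large constant, and $\kappa$ may depend on $\delta$ but not on $K$.*

For summable weights apply Lemma 4 to the bottleneck weights $(1,0,0,\dots)$, with $\nu=n$, $M=\varepsilon$ and the empty vector. It gives a path with all costs at most $1+5\varepsilon$. By (3), $f(y,c(P))\le(1+5\varepsilon)\Lambda_\infty+f((y-1)^+)$, which suffices for small $\varepsilon$.

For $\alpha<1$ apply Lemma 3 to the events $f(P)\le z_n$, for the permitted paths with at most $2\ell(z_n)$ edges. Here $\mu\to K^2$. Simply overlapping paths share an end node, so the calculation around (13) gives $\Delta=O(K^3)+o(1)$. Thus such a path exists with the required probability.

By (4) and Lemma 5(b), whp each of these paths has $c_{(1)}\le\omega+\varepsilon$ and $c_{(J)}\ge\omega-\varepsilon$, for any fixed $J$ and $\varepsilon$. Split the integral in (3) at $\omega\pm\varepsilon$. If $y$ has length $r$, this gives

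$$f(y,c(P))-f(P)\le r\Big(\omega\sup_{i>J}\lambda_i+2\varepsilon\sup_i\lambda_i\Big)+f((y-\omega)^+).$$

As $\lambda_i\to0$, the claim follows.

*Lower bound.* By (3), $f(x)=f(x\wedge\tau)+f((x-\tau)^+)$. Claim 1 shows first that whp $d(s,t)\ge z_n-\delta$. Further, outside an event of probability $o(1)$, if $d(s,t)\le z_n+\sigma$ then an optimal path has more than $2R$ edges and

$$f((c(P)-\omega-\delta)^+)\le\sigma+\delta.$$

Its first and last $R$ edges then lie in the $(R,B)$-exploration with $B=\omega+\delta+(\sigma+\delta)/\lambda_1$. Hence

$$\limsup_{n\to\infty}\mathbb P(d(s,t)\le z_n+\sigma)\le\mathbb P(\xi_R\le\sigma+\delta+\delta\Lambda_{2R}).$$

As $\delta\to0$ and then $R\to\infty$, the right side tends to $\mathbb P(\xi\le\sigma)$.

*Upper bound.* Fix $K$. Given the first $R$ generations of both trees, choose a pair attaining $\xi_R$. With a positive conditional probability that depends only on $K$, both nodes have at least $K$ child edges of cost at most $1$. Almost surely this happens for some $R$. Choose $R_0$ so that it happens for some $R<R_0$ with probability at least $1-\delta$.

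Explore $G$ with $B=\omega+\sigma/\lambda_1$, one generation at a time and for at most $R_0$ generations. Stop as soon as nodes $w,w'$ of equal depth are found which satisfy $f(((y_w,y_{w'})-\omega)^+)\le\sigma$ and have $K$ such children each. This succeeds with probability at least $\mathbb P(\xi\le\sigma)-\delta-o(1)$.

The edges needed to join these children outside the explored set are unrevealed. Claim 2 with $y=(y_w,y_{w'},1,1)$ gives

$$\liminf_{n\to\infty}\mathbb P(d(s,t)\le z_n+\sigma+\delta)\ge\mathbb P(\xi\le\sigma)-\delta-e^{-\kappa K}.$$

Since $K$ can be arbitrarily large and $\delta$ arbitrarily small, the theorem follows. □

For the $k$-sum objective with fixed $k$, the optimal value thus converges in distribution to $k+\xi$ and is not concentrated. In particular, divergence cannot be dropped from Theorem 1(a). For $k=1$ the limit is the larger of the percolation thresholds of the two roots, the variable that also appears in [7].

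### 4.4 Balanced SPP and Related Problems

We now let the weights $\lambda_i^l$ depend on the length $l$, but not on $n$, and denote their partial sums by $\Lambda_j^l$. We minimize over the paths with at least $l_0\ge2$ edges, and assume for all $l\ge l_0$ that

$$\Lambda_1^l,\dots,\Lambda_{l-1}^l>0,\qquad\Lambda_l^l=0.\tag{14}$$

Such objectives measure the spread of the costs. The edge $(s,t)$ is excluded because its spread is zero.

**Theorem 4.** *Under (14), the optimal value $d$ over paths with at least $l_0\ge2$ edges satisfies $\mathbb P(d>z)\to e^{-\Psi(z)}$ for every $z>0$, where*

$$\Psi(z)=\sum_{l\ge l_0}\frac{l\,z^{l-1}}{\Lambda_1^l\cdots\Lambda_{l-1}^l}\in(0,\infty].$$

*Proof.* Here $f(x)=u_1+\dots+u_{l-1}$. Use these variables and $x_{(l)}\in[0,n]$ as coordinates, as in Lemma 1. A path with $l$ edges has value at most $z$ with probability at most

$$\frac{l\,z^{l-1}n^{1-l}}{\Lambda_1^l\cdots\Lambda_{l-1}^l},$$

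and this is asymptotically exact for fixed $l$. So the expected number of such paths is bounded by the $l^{th}$ term of $\Psi(z)$ and converges to it.

Restrict to lengths at most a constant $\bar l$, and let $\mu$ be the expected number of these paths with value at most $z$. The Chen–Stein bound [2] says that the probability of having none differs from $e^{-\mu}$ by at most $b_1+b_2$. Here $b_1$ sums the products of the probabilities over pairs of paths sharing an edge, and $b_2$ sums the joint probabilities over distinct such pairs.

Paths that share an edge share an inner node, so $b_1=O(1/n)$. If two distinct paths share an edge and their union has $k$ edges, the union has at most $k-2$ nodes besides $s$ and $t$. If both have value at most $z$, all $k$ costs lie in an interval of bounded length, which has probability $O(n^{1-k})$. Hence $b_2=O(1/n)$.

Let $\bar l\to\infty$. If $\Psi(z)=\infty$ this proves the theorem. Otherwise the longer paths contribute at most the tail of a convergent series. □

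For the balanced objective $\Lambda_j^l=1$, and for the minimum deviation objective $\Lambda_j^l=l-j$, where $j<l$. With $l_0=2$ we obtain

$$\mathbb P(d_{\rm bal}>z)\to\exp\Big(1-\frac1{(1-z)^2}\Big)\quad(0<z<1),\qquad \mathbb P(d_{\rm dev}>z)\to\exp\big(1-(1+z)e^z\big).$$

The first limit is zero for $z\ge1$. The $(k,k)$-anti-trimmed-mean-balanced SPP of [14] is covered as well, with $l_0=2k$ and $\Lambda_j^l=\min\{j,k,l-j\}$.

## 5 Conclusion

In the complete digraph with independent uniform costs, the series (2) determines the optimal value of Univ-SPP to first order for all divergent non-negative weights with $\lambda_1>0$. For the worst sink and the worst pair, the series is inverted at $n\log n$ and the terms $\lambda_1\log n$ and $(\lambda_1+\lambda_2)\log n$ are added.

Theorems 2 and 3 give the limit law for fixed weights that are summable or have positive index. They cover every fixed, eventually constant sequence of non-negative weights with $\lambda_1>0$. Within this class lie the non-negative weights in "blocks" of [14] that are counted from the largest cost and start with a positive block.

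We have not determined the fluctuations for divergent weights without a positive finite index, such as $\lambda_i=1/i$. Objectives that ignore the largest cost, such as the $k$-max objective with $k\ge2$ and the trimmed mean, are not covered, because the volumes in Lemma 1 are then infinite.

## References

[1] D. Aldous and J. M. Steele. The objective method: Probabilistic combinatorial optimization and local weak convergence. In *Probability on Discrete Structures*, pages 1–72. Springer, 2004.

[2] R. Arratia, L. Goldstein, and L. Gordon. Two moments suffice for Poisson approximations: The Chen–Stein method. *Annals of Probability*, 17(1):9–25, 1989.

[3] P. Bennett, A. Frieze, and W. Pegden. Expected cost in combinatorial optimization under color constraints. arXiv:2608.03608, 2026.

[4] S. Bhamidi and R. van der Hofstad. Weak disorder asymptotics in the stochastic mean-field model of distance. *Annals of Applied Probability*, 22(1):29–69, 2012.

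[5] N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[6] F. Daly, M. Schulte, and S. Shneer. First passage percolation on Erdős–Rényi graphs with general weights. arXiv preprint, 2023.

[7] M. Eckhoff, J. Goodman, R. van der Hofstad, and F. R. Nardi. Long paths in first passage percolation on the complete graph I. Local PWIT dynamics. arXiv:1512.06152, 2015.

[8] A. Frieze, W. Pegden, G. B. Sorkin, and T. Tkocz. Minimum-weight combinatorial structures under random cost-constraints. *Electronic Journal of Combinatorics*, 28(1):P1.20, 2021.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[10] S. Janson. One, two and three times $\log n/n$ for paths in a complete graph with random weights. *Combinatorics, Probability and Computing*, 8(4):347–361, 1999.

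[11] J. Puerto, A. M. Rodríguez-Chía, and A. Tamir. Revisiting $k$-sum optimization. *Mathematical Programming*, 165:579–604, 2017.

[12] A. Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4:191–231, 1953.

[13] O. Riordan and L. Warnke. The Janson inequalities for general up-sets. *Random Structures & Algorithms*, 46(2):391–395, 2015.

[14] L. Turner. Variants of the shortest path problem. *Algorithmic Operations Research*, 6(2):91–104, 2011.

[15] L. Turner and H. W. Hamacher. Universal shortest paths. Report in Wirtschaftsmathematik 128, University of Kaiserslautern, 2010.
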